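# Hardness of Estimating the Size of Branch-and-Cut Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the size of the search tree of a binary program with $n$ variables and encoding length $L$ can be predicted. Hendel, Anderson, Le Bodic and Pfetsch excluded a factor of 2 in polynomial time, unless $\mathcal P=\mathcal{NP}$. Gläser and Pfetsch raised this to $2^{(1/2-\varepsilon)n}$ for certain branching rules.

We first consider all branch-and-cut algorithms that take polynomial time per node, branch on splits with polynomially bounded coefficients, and regularly select a best-bound node. Cuts and heuristics are arbitrary. If 3-SAT needs superpolynomial circuits at all large lengths, then a polynomial-time estimate within a factor $c(n)$ for any such algorithm implies that feasibility of binary programs can be decided in time $O(c(n+1)^2\,2^{L^\varepsilon})$. If the algorithm branches on variables, a factor $O(2^{\lambda n})$ is attainable in time $2^{\delta n}\operatorname{poly}(L)$ when $\delta+2\lambda\ge1$. It is not attainable otherwise, unless binary programs can be solved exponentially faster than by enumeration.

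Second, we consider variable branching without cuts and heuristics, under any polynomial-time branching and node selection rules. In polynomial time, we exclude the factor $2^{n/2-n^\varepsilon}$ unless $\mathcal P=\mathcal{NP}$, and the factor $2^{n/2-(\log n)^{1+\varepsilon}}$ under the Satisfiability Hypothesis. The factor $2^{n/2}/n^d$ is attainable for every $d$.

## 1 Introduction

A user who has waited an hour for an integer programming solver would like to know whether the run needs another minute or another year. The answer depends mainly on the number of nodes in the Branch-and-Bound (B&B) or Branch-and-Cut (B&C) tree. With $n$ binary variables and variable branching, this number lies between 1 and $2^{n+1}$, so a blind guess is correct within a factor of about $2^{n/2}$. We ask how much better an estimator can do in the worst case.

Knuth [8] estimated tree sizes from random root-to-leaf paths. Stockmeyer [14] studied how many probes of a tree are needed, and Bakali [2] gave exponential-time approximation schemes for implicitly given trees. Online estimators, which observe the search while it runs, were developed in [3, 7, 12]. Hendel, Anderson, Le Bodic and Pfetsch [5] combined several progress measures by machine learning.

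Hendel et al. also showed that no polynomial-time estimator achieves a factor of 2 for all B&B algorithms, unless $\mathcal P=\mathcal{NP}$ [5, Theorem 4]. Their proof uses a purpose-built algorithm for vertex packing. The strongest later bounds known to us are due to Gläser and Pfetsch [4]. For the size of a smallest variable branching tree, they exclude a factor $2^{(1/2-\varepsilon)n}$ in polynomial time, unless $\mathcal P=\mathcal{NP}$. Under the Strong Exponential Time Hypothesis (SETH), they exclude a factor $2^{n/5}$ in time $O(2^{\delta n})$ for $\delta<1/5$. They obtain similar results for rules such as most-infeasible branching.

These bounds concern B&B without cutting planes, and they do not determine the trade-off between time and accuracy. Moreover, recent preprints refute the Exponential Time Hypothesis, and with it SETH, see [10, 11]. We use neither hypothesis. Below, all algorithms take polynomial time per node, and an algorithm is *fair* if it regularly selects a best-bound node. We contribute:

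- a lower bound for every fair B&C algorithm with polynomially bounded split coefficients: if 3-SAT has superpolynomial circuit complexity, the error of a polynomial-time estimator is essentially at least the square root of the time needed to solve binary programs (Theorem 4), and this is attained by some algorithm (Proposition 6);
- the exact trade-off $\delta+2\lambda=1$ between time $2^{\delta n}$ and error $2^{\lambda n}$ for every fair B&C algorithm with variable branching, provided that enumeration is essentially optimal for binary programs (Theorem 7);
- the bound $2^{n/2-n^\varepsilon}$ under $\mathcal P\neq\mathcal{NP}$ for every variable branching algorithm without cuts and heuristics, with sharper bounds under stronger assumptions (Theorem 10);
- the same bound for knapsack problems, if the algorithm is also fair (Proposition 11).

The third item strengthens the polynomial-time bounds of [4, 5] under the same assumption. The first two need a different approach, because no instance is known to be hard for arbitrary cuts and heuristics. We show instead that an accurate estimator would make it possible to accelerate the solver.

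Section 2 fixes the model and the assumptions. Section 3 treats B&C, and Section 4 treats B&B without cuts. Section 5 lists open questions.

## 2 Branch-and-Cut Algorithms and Tree Size Estimators

We consider binary programs $I$ of the form
$$z^*:=\min\{f^\top x : Ax\ge b,\ x\in\{0,1\}^n\}$$
with integer data and encoding length $L\ge n$. We set $z^*=\infty$ if $I$ is infeasible. The Linear Programming (LP) relaxation replaces $\{0,1\}^n$ by $[0,1]^n$. Running times refer to a random access machine, $O^*$ hides factors polynomial in $L$, and logarithms are binary.

### 2.1 A General Branch-and-Cut Algorithm

**Algorithm 1:** Branch-and-cut for a binary program

```
   Input: binary program I
   Output: optimal value of I
1  U = ∞; open a root with the LP relaxation of I and dual bound −∞;
2  while there is an open node do
3      select an open node v and close it;
4      optionally add linear inequalities to the LP of v, and
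         optionally lower U to the value of a feasible solution of I;
5      compute an optimal solution x^v of the LP of v;
6      if x^v exists and fᵀx^v < U then
7          if x^v is binary then U = fᵀx^v;
8          else choose integral (π, π₀) with π₀ < πᵀx^v < π₀ + 1, and
             open two children with dual bound fᵀx^v, whose LPs are
             the LP of v plus πᵀx ≤ π₀ and πᵀx ≥ π₀ + 1, respectively;
9  return U;
```

A *B&C algorithm* $B$ is a deterministic implementation of Algorithm 1 that satisfies the following conditions for some polynomial $p$ with positive integer coefficients.

- **(B1)** Every iteration takes time at most $p(L)$, and $\|\pi\|_\infty\le p(L)$ in Step 8.
- **(B2)** Whenever an iteration ends with $U>z^*$, the LP of some open node contains an optimal solution of $I$.

All decisions may depend on the entire history of the search. Condition (B2) allows all valid cuts. It also allows inequalities that remove feasible solutions, as in symmetry handling or reduced cost fixing.

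Only finitely many splits are eligible in Step 8, and none occurs twice on a path. Hence $B$ terminates, and by (B2) it returns $z^*$. We write $N(B,I)$ for the number of nodes, which equals the number of iterations. We distinguish three properties.

- $B$ uses *variable branching* if $\pi$ is always a unit vector. In this case $N(B,I)<2^{n+1}$.
- $B$ is *fair* if, among any $p(L)$ consecutive iterations, at least one selects an open node of smallest dual bound. Under variable branching, an open node of smallest depth also qualifies.
- $B$ is *plain* if it uses variable branching and skips Step 4.

Best-bound search is fair, and so is breadth-first search with variable branching. The same holds for schemes that interleave dives of polynomial length with regular best-bound steps, see [1]. Pure depth-first search need not be fair. It is covered by Theorem 10.

### 2.2 Estimators

A *$c(n)$-estimator* for $B$ computes a positive integer $E(I)$ with
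$$N(B,I)/c(n)\le E(I)\le c(n)\,N(B,I).$$
We require this only for sufficiently large $n$. For rational $\delta,\lambda\ge0$, a *$(\delta,\lambda)$-estimator* is an $O(2^{\lambda n})$-estimator with running time $O^*(2^{\delta n})$. An estimator may simulate $B$ within its time limit, so online methods are included. The following simple method serves as our baseline.

**Proposition 1.** *Let $B$ use variable branching, and let $1\le t\le 2^{n+1}$ be an integer. Then $N(B,I)$ can be estimated within a factor $\sqrt{2^{n+1}/t}$ in time $O^*(t)$.*

*Proof.* Let $c=\sqrt{2^{n+1}/t}\ge1$. Run $B$ for $t$ iterations, and return the exact size if it terminates. Otherwise, $t+1\le N(B,I)<c^2t$, and we return $\lceil ct\rceil$. This value lies between $ct$ and $c(t+1)$. □

Thus the factor $2^{n/2}/n^d$ is attainable in polynomial time for every $d$. Likewise, a $(\delta,\lambda)$-estimator exists whenever $\delta+2\lambda\ge1$.

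### 2.3 Complexity Assumptions

Besides $\mathcal P\ne\mathcal{NP}$, we refer to three hypotheses. We encode a 3-CNF formula on $k$ variables by at most $2k^3$ bits, one for each possible clause on three distinct variables.

- **(H1)** For every $d$ and all sufficiently large $k$, no Boolean circuit of size $k^d$ decides satisfiability of 3-CNF formulas on $k$ variables.
- **(H2)** For no $\varepsilon>0$ can satisfiability of CNF formulas of length $\ell$ be decided in time $O(2^{\ell^{1-\varepsilon}})$.
- **(H3)** For every $\varepsilon>0$ there is a $d$ such that feasibility of binary programs with $L\le n^d$ cannot be decided in time $O(2^{(1-\varepsilon)n})$.

Hypothesis (H1) is the non-uniform, almost-everywhere form of $\mathcal P\ne\mathcal{NP}$. Hypothesis (H2) is the Satisfiability Hypothesis of Stearns and Hunt [13], see also [10].

Hypothesis (H3) says that enumeration is essentially optimal. Unlike SETH, it does not bound the number of variables per constraint, and to our knowledge it remains open. Since it is a strong assumption, we state the underlying reductions separately from it.

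## 3 Hardness of Estimating the Size of the Branch-and-Cut Tree

We first identify instances that every fair algorithm solves quickly. A large estimate then proves that an instance is not of this kind, while a small estimate proves that $B$ solves it quickly. Both hardness results of this section profit from either answer.

### 3.1 Properties of Fair Algorithms

**Definition 2** (Tight Program)**.** *Let $1\le k\le n$. A feasible binary program is* $k$-tight *if its LP relaxation has optimal value $z^*$, and there are $n-k$ variables that have fixed binary values on all optimal solutions of the relaxation. The other $k$ variables are called* free.

**Proposition 3.** *Let $B$ be fair, let $I$ be $k$-tight, and write $p=p(L)$. Then $N(B,I)\le(3p)^{5k^2}$. If $B$ uses variable branching, then $N(B,I)<2^{k+2}p$.*

*Proof.* The LP values of the nodes are at least $z^*$ and do not decrease along a path. Let $\mathcal T$ be the set of inner nodes $v$ with $f^\top x^v=z^*$. This set is closed under taking ancestors. For $v\in\mathcal T$, the point $x^v$ is optimal for the LP relaxation of $I$, so its non-free variables have their fixed values.

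Call a node *critical* if it is the root or a child of a node in $\mathcal T$. These are exactly the nodes with dual bound at most $z^*$. As long as $U>z^*$, some open node contains an optimal solution. So does its parent, if there is one, and hence this open node is critical. Consequently, every open node of smallest dual bound is critical.

Suppose that, while $U>z^*$, all selections that qualify for fairness are made from a set of fewer than $R$ nodes. No node is selected twice, so fewer than $pR$ iterations start with $U>z^*$. An iteration that starts with $U=z^*$ does not branch. Therefore
$$N(B,I)<2pR. \tag{1}$$

Under variable branching, the nodes in $\mathcal T$ branch on free variables, and on none of them twice along a path. Critical nodes thus have depth at most $k$. While $U>z^*$, so does every open node of smallest depth. We may take $R=2^{k+1}$ in (1), which proves the second claim.

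For general splits, we take $R=2|\mathcal T|+2$ and bound $|\mathcal T|$. For $v\in\mathcal T$, let $u^v\in[0,1]^k$ be the free part of $x^v$. Consider the affine functions
$$u\mapsto\rho^\top u-h,\qquad \rho\in\{-p,\dots,p\}^k\setminus\{0\},\quad h\in\{-kp,\dots,kp\}.$$
Their number $q$ is less than $(2p+1)^k(2kp+1)\le(3p)^{2k}$. We claim that their sign vectors at the points $u^v$, $v\in\mathcal T$, are pairwise distinct.

Let $v\ne v'$ lie in $\mathcal T$, and let $a\in\mathcal T$ be their lowest common ancestor. After substituting the fixed values, the split at $a$ reads $\rho^\top u\le h\ \vee\ \rho^\top u\ge h+1$, where $h$ is an integer and $h<\rho^\top u^a<h+1$. Hence $\rho\ne0$, and both $h$ and $h+1$ lie in $[-kp,kp]$. If one of $v,v'$ equals $a$, its point lies in the open strip and the other point does not. Otherwise, the two points satisfy different sides of the split. This proves the claim.

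Let $\sigma(q,k)$ be the maximum number of sign vectors of $q$ affine functions on $\mathbb R^k$. The last function subdivides only sign classes that meet its zero hyperplane, each into at most three. Thus
$$\sigma(q,k)\le\sigma(q-1,k)+2\sigma(q-1,k-1).$$
Since $\sigma(0,k)=\sigma(q,0)=1$, induction gives $\sigma(q,k)\le(2q+1)^k$. It follows that $|\mathcal T|\le(3p)^{3k^2}$, and (1) yields $N(B,I)<8p\,(3p)^{3k^2}\le(3p)^{5k^2}$. □

### 3.2 Hardness Result for Polynomial Time

In this subsection, an estimator may use an advice string of polynomial length that depends only on $L$. This covers learned models of polynomial size, however expensive their training.

**Theorem 4.** *Assume (H1), and let $B$ be a fair B&C algorithm with a polynomial-time $c(n)$-estimator. Then, for every $\varepsilon>0$, feasibility of binary programs can be decided deterministically and without advice in time*
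$$O\big(c(n+1)^2\,2^{L^\varepsilon}\big).$$

*Proof.* We may assume that $\varepsilon<1$ is rational. Let $S$ be a system $Ax\ge b$ with $n$ binary variables and encoding length $L$, and let $k=\lceil L^{\varepsilon/4}\rceil$. If $k\ge n$, enumeration is fast enough. So let $k<n$, and let $M$ be the sum of the absolute values of all entries of $A$ and $b$.

Let $\varphi$ be a 3-CNF formula on $x_1,\dots,x_k$. For a clause $C$, let $\ell_C(x)$ be the sum of its literals, where a negated literal is $1-x_j$. Define the program $I(\varphi,S)$ with $n+1$ variables by
$$
\begin{aligned}
\min\quad & w+\sum_{j>k}x_j\\
\text{s.t.}\quad & Ax+M(1-w)\mathbb 1\ge b,\\
& \ell_C(x)+w\ge1\qquad\text{for all clauses } C \text{ of }\varphi,\\
& (x,w)\in\{0,1\}^{n+1}.
\end{aligned}
$$
It has two properties.

1. If $\varphi$ is satisfiable, then the program and its relaxation have value 0. This value forces $w=0$ and $x_j=0$ for $j>k$, so the program is $k$-tight.
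2. If $\varphi$ is unsatisfiable, then every feasible solution has $w=1$. The program is then feasible if and only if $S$ is.

All these programs have encoding length at most some $L'=L^{O(1)}$. Put
$$K=(3p(L'))^{5k^2}=2^{O(k^2\log L)}\quad\text{and}\quad c=c(n+1).$$
For large $L$, Property 1 and Proposition 3 give $E(I(\varphi,S))\le cK$ for every satisfiable $\varphi$. Call $S$ *separating* if $E(I(\varphi,S))>cK$ for every unsatisfiable $\varphi$.

Suppose that $S$ is separating. Let $\theta$ be the largest estimate obtained for a satisfiable formula. It has $L^{O(1)}$ bits, and $\varphi$ is satisfiable if and only if $E(I(\varphi,S))\le\theta$. By hard-wiring $S$, $\theta$ and the advice for all lengths up to $L'$, we obtain a circuit for 3-SAT on $k$ variables. Since $L\le k^{4/\varepsilon}$, its size is at most $k^d$, where $d$ does not depend on $S$. By (H1), no system of sufficiently large encoding length is separating.

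For large $L$, there is thus an unsatisfiable $\varphi$ with $E(I(\varphi,S))\le cK$, and hence with
$$N(B,I(\varphi,S))\le c^2K. \tag{2}$$

The algorithm for $S$ lists all unsatisfiable formulas $\varphi$ by enumeration, in time $2^{O(k^3)}$. It runs $B$ on all corresponding programs $I(\varphi,S)$, performing one iteration of each run per round. The first run to terminate decides $S$, by Property 2. By (2), at most $c^2K$ rounds are needed for large $L$. The total time is
$$c^2\,2^{O(k^3+k^2\log L)}=O\big(c^2\,2^{L^\varepsilon}\big).\qquad\square$$

The case distinction in this proof is similar in spirit to Ko's proof that P-selective sets have small circuits [9]. Note that Theorem 4 does not depend on the true complexity of binary programming. Different lower bounds on that complexity give different lower bounds on the error.

**Corollary 5.** *Assume (H1), let $B$ be a fair B&C algorithm, and let $0<\varepsilon<1/2$. Then $B$ has no polynomial-time estimator with factor*

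- *(a) $2^{n^{o(1)}}$, unless every problem in $\mathcal{NP}$ can be solved in time $O(2^{\ell^\eta})$ on inputs of length $\ell$, for every $\eta>0$;*
- *(b) $2^{n^{1-\varepsilon}}$, if (H2) holds;*
- *(c) $2^{(1/2-\varepsilon)n}$, if (H3) holds.*

*Proof.* In (a), Theorem 4 decides feasibility in time $O(2^{L^\eta})$ for every $\eta>0$, and this problem is $\mathcal{NP}$-complete.

In (b), a CNF formula of length $\ell$ is a binary program with $n\le\ell$ and $L=O(\ell^3)$. Theorem 4, applied with exponent $1/6$, decides it in time $2^{O(\ell^{1-\varepsilon}+\sqrt\ell)}$. This contradicts (H2).

In (c), fix any $d$ and apply Theorem 4 with exponent $1/(2d)$. Programs with $L\le n^d$ are then decided in time $O(2^{(1-2\varepsilon)n+\sqrt n})=O(2^{(1-\varepsilon)n})$. This contradicts (H3). □

Theorem 4 has a converse, up to the factor $2^{L^\varepsilon}$ and the one additional variable.

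**Proposition 6.** *Let $t(n)$ be a positive integer computable in time polynomial in $n$. If feasibility of binary programs can be decided in time $O^*(t(n))$, then some fair B&C algorithm has a polynomial-time $O(\sqrt{t(n)})$-estimator.*

*Proof.* By binary search on the objective and by fixing variables one at a time, we can find an optimal solution or prove infeasibility in time $O^*(t(n))$. Let $B$ use best-bound search and variable branching. In each execution of Step 4, it performs polynomially many steps of this computation, so that the computation finishes within $t(n)$ iterations. From then on, $B$ sets $U=z^*$ and adds the inequality $0\ge1$ to every selected node. This respects (B2) and gives $1\le N(B,I)\le2t(n)+1$. The estimator returns $\lceil\sqrt{t(n)}\rceil$. □

Hence an exponential lower bound on the error for all fair algorithms necessarily requires an exponential lower bound for binary programming.

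### 3.3 Hardness Result for Exponential Time

For variable branching, the stronger bound in Proposition 3 lets us dispense with (H1) and allow exponential time.

**Theorem 7.** *Let $B$ be a fair B&C algorithm with variable branching. If $B$ has a $(\delta,\lambda)$-estimator with $\delta+2\lambda<1$, then feasibility of binary programs can be decided in time*
$$O^*\big(2^{(1+\delta+2\lambda)n/2}\big).$$
*Consequently, under (H3), $B$ has a $(\delta,\lambda)$-estimator if and only if $\delta+2\lambda\ge1$.*

*Proof.* Let $Ax\ge b$ be a system with $n$ binary variables, where we may assume that $n$ is large. Let $k=\lceil(1+\delta-2\lambda)n/2\rceil$, so that $1\le k\le n$. For $a\in\{0,1\}^{n-k}$, define the program $I_a$ by
$$\min\Big\{\sum_{j=1}^{n-k}(1-2a_j)\,x_j : Ax\ge b,\ x\in\{0,1\}^n\Big\}.$$
Over $[0,1]^n$, this objective is minimized exactly by the points with prefix $a$. If the system has a binary solution with prefix $a$, then $I_a$ is therefore $k$-tight.

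Let $L'=L^{O(1)}$ bound the encoding lengths of all $I_a$, and put $K=2^{k+2}p(L')$. Let $c=C\,2^{\lceil\lambda n\rceil}$ bound the factor of the estimator, for a suitable integer constant $C$. We compute $E(I_a)$ for all $a$.

If all estimates exceed $cK$, then $N(B,I_a)>K$ for all $a$. By Proposition 3, no $I_a$ is $k$-tight, so the system is infeasible. Otherwise, we pick an $a$ with $E(I_a)\le cK$ and run $B$ on $I_a$. This takes at most $c^2K$ iterations. It decides the system, because $I_a$ has the same feasible set.

The total time is
$$O^*\big(2^{n-k+\delta n}+2^{2\lambda n+k}\big)=O^*\big(2^{(1+\delta+2\lambda)n/2}\big).$$
The last statement follows together with Proposition 1. □

Under (H3), no method thus improves on the exponents of the baseline, which runs the solver until the time is up and then guesses. For $\delta=\lambda$, the threshold is $1/3$, compared with the lower bound $1/5$ in [4]. Taking $\lambda=0$ and recalling that $N(B,I)<2^{n+1}$, we also see that a factor of 2 cannot be guaranteed in time $O^*(N(B,I)^{1-\varepsilon})$ for any $\varepsilon>0$.

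## 4 Hardness for Branch-and-Bound without Cutting Planes

For plain algorithms, explicit hard instances are available. They give sharper bounds in polynomial time and require no fairness. The plan of letting a hard decision problem determine whether the tree is exponentially large goes back to [4]. As the hard part we use Jeroslow's equation [6], which we couple to the decision problem so that no branching rule can enter it prematurely.

### 4.1 A Specific Family of Infeasible Programs

Let $S$ be a system $Ax\ge b$ with $k\ge2$ binary variables and encoding length $L$. Put $\Delta=k!\,\alpha^k$, where $\alpha=\max\{1,\max_{i,j}|A_{ij}|\}$, and put $M=2k\Delta$. Partition $[k]$ into $r=\lceil k/\lceil\log k\rceil\rceil$ blocks $J_1,\dots,J_r$ of size at most $\lceil\log k\rceil$. For $a\in\{0,1\}^{J_i}$, let
$$D_{i,a}(x)=\sum_{j\in J_i:\,a_j=0}x_j+\sum_{j\in J_i:\,a_j=1}(1-x_j).$$
For an odd number $m$, we define the program $P(S,m)$ by
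$$
\begin{aligned}
\min\quad & -w-\sum_{i=1}^r s_i\\
\text{s.t.}\quad & Ax\ge b,\\
& s_i\le M\,D_{i,a}(x)\qquad\forall\, i\in[r],\ a\in\{0,1\}^{J_i},\\
& w\le\sum_{i=1}^r s_i,\\
& 2\sum_{j=1}^m y_j+m\,w=m,\\
& (x,s,w,y)\in\{0,1\}^{k+r+1+m}.
\end{aligned}
$$
It has $n=k+r+1+m$ variables and can be constructed in time polynomial in $L$ and $m$. It is always infeasible: a binary $x$ forces $s=0$ and $w=0$, and the equation then fails by parity.

### 4.2 Properties of the Program $P(S,m)$

**Proposition 8.** *If $B$ is plain and $S$ has no binary solution, then $N(B,P(S,m))<2^{k+1}$.*

*Proof.* We show by induction on the depth that $B$ branches only on $x$-variables. Consider a node with a feasible LP at which only $x$-variables are fixed. Let $Q\neq\emptyset$ be the polytope of all $x\in[0,1]^k$ that satisfy $Ax\ge b$ and these fixings. Let $R$ be the set of indices $j$ for which $x_j$ is constantly 0 or constantly 1 on $Q$. Since $S$ has no binary solution, $R\ne[k]$.

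By Cramer's rule, the coordinates of the vertices of $Q$ have denominators at most $\Delta$. For each $j\notin R$, there is thus a vertex with $x_j\ge1/\Delta$ and a vertex with $x_j\le1-1/\Delta$. Let $\bar x\in Q$ be the average of these at most $2k$ vertices, counted with multiplicity. Then $1/M\le\bar x_j\le1-1/M$ for all $j\notin R$.

Set $\bar s_i=0$ if $J_i\subseteq R$, and $\bar s_i=1$ otherwise. Every LP solution at the node satisfies $s\le\bar s$ and $w\le1$. Moreover, the point $(\bar x,\bar s,1,0)$ is LP-feasible, because $\bar s\ne0$ and $D_{i,a}(\bar x)\ge1/M$ whenever $\bar s_i=1$. Every optimal LP solution therefore has $s=\bar s$ and $w=1$, and thus $y=0$. Only $x$-variables can be fractional. □

**Proposition 9.** *If $B$ is plain and $S$ has a binary solution, then $N(B,P(S,m))\ge2^m/n$.*

*Proof.* Let $x^\circ$ be a binary solution, and write $m=2h+1$. Since $U=\infty$ throughout, every leaf has an infeasible LP.

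Let $Z\subseteq[m]$ have size $h$ and incidence vector $\chi^Z$. The binary point $(x^\circ,0,0,\chi^Z)$ satisfies the fixings of exactly one leaf. If some $y_j$ with $j\notin Z$ were not fixed there, raising it to $1/2$ would give a feasible point of the LP of this leaf. So the $y$-variables fixed to 0 at the leaf are exactly those outside $Z$. Different sets $Z$ thus lead to different leaves, and there are $\binom mh\ge2^m/(m+1)\ge2^m/n$ such sets. □

### 4.3 Hardness Result

**Theorem 10.** *Let $B$ be plain, with arbitrary branching and node selection rules, and let $0<\varepsilon<1$. The following statements hold even for estimators that are required to be correct only on infeasible programs.*

- *(a) There is no polynomial-time $2^{n/2-n^\varepsilon}$-estimator, unless $\mathcal P=\mathcal{NP}$.*
- *(b) There is no polynomial-time $2^{n/2-(\log n)^{1+\varepsilon}}$-estimator, if (H2) holds.*
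- *(c) If there is a polynomial-time $2^{n/2}/n^{\omega(1)}$-estimator, then feasibility of binary programs with $k$ variables can be decided in time $O^*(2^{\tau k})$ for every $\tau>0$.*
- *(d) If there is a $(\delta,\lambda)$-estimator with $\delta+\lambda<1/2$, then feasibility can be decided in time $O^*(2^{\tau k})$ for some $\tau<1$.*

*In particular, (H3) excludes the estimators in (c) and (d).*

*Proof.* We decide a system $S$ with $k$ variables by applying the estimator to $P(S,m)$. We may assume that $k$ is large and that $\varepsilon$ is rational. Suppose that the factor $c=c(n)$ satisfies
$$c^2\le\frac{2^{m-k-1}}{n}=\frac{2^{n-2k-r-2}}{n}. \tag{3}$$
If $S$ is infeasible, Proposition 8 gives $E^2<c^2\,2^{2k+2}\le2^{m+k+1}/n$. If $S$ is feasible, Proposition 9 gives $E^2\ge2^{2m}/(nc)^2\ge2^{m+k+1}/n$. Hence the estimate decides $S$ whenever (3) holds.

For (a)–(c), write $c=2^{n/2}/g(n)$. Since $r+2\le2k$, Condition (3) follows from
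$$\log g(n)\ge2k+\tfrac12\log n. \tag{4}$$

(a) Take $m=(4k)^{\lceil1/\varepsilon\rceil}+1$. Then $n^\varepsilon\ge\max\{4k,\log n\}$ for large $k$, which gives (4). The reduction takes polynomial time.

(b) Take $m=2^{\lceil(4k)^{1/(1+\varepsilon)}\rceil}+1$. Then $(\log n)^{1+\varepsilon}\ge\max\{4k,\log n\}$, which gives (4). The running time is $2^{O(k^{1/(1+\varepsilon)})}L^{O(1)}$. Applied to CNF formulas, this contradicts (H2).

(c) For rational $\eta>0$, take $m=2^{\lceil\eta k\rceil}+1$. For large $k$ we have $g(n)\ge n^{2/\eta+1}$, which gives (4). The running time is $O((Lm)^d)$, where $d$ does not depend on $\eta$. Now choose $\eta\le\tau/d$.

(d) Choose a rational $\kappa$ with $\delta<\kappa<1/2-\lambda$. Let $m$ be the least odd integer with $m\ge(1/\kappa-1)k$. Since $r=o(k)$, we have $k=(\kappa+o(1))n$. The right-hand side of (3) is $2^{(1-2\kappa-o(1))n}$, which exceeds $c^2=O(2^{2\lambda n})$ for large $k$. The running time is $O^*(2^{(\delta/\kappa+o(1))k})$, and $\delta/\kappa<1$. □

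Part (a) implies [5, Theorem 4], since an estimator for all B&B algorithms must work for plain ones. Part (c) and Proposition 1 together settle the polynomial-time case, provided that binary programming needs exponential time: an estimator can improve on the blind guess by any polynomial factor, but not by a superpolynomial one.

Propositions 8 and 9 do not use the time bound in (B1). Theorem 10 therefore also holds for the size of a smallest variable branching tree, the quantity studied in [4].

### 4.4 Knapsack Problems

For fair algorithms, a single constraint suffices for the bound in Theorem 10(a).

**Proposition 11.** *Let $B$ be plain and fair, and let $0<\varepsilon<1$. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time $2^{n/2-n^\varepsilon}$-estimator for $B$ on 0/1 knapsack problems.*

*Proof.* We reduce from Subset Sum. Let $a_1,\dots,a_k$ and $\beta\le\sum_ja_j$ be positive integers of total encoding length $\ell$. Put $W=1+\sum_ja_j$, $h=\ell^{\lceil2/\varepsilon\rceil}$ and $C=\beta+hW$. With $\omega(u,y)=a^\top u+W\sum_{j=1}^{2h}y_j$, consider the knapsack problem
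$$\max\Big\{(2h+1)\,\omega(u,y)+\sum_{j\le h}y_j-\sum_{j>h}y_j \;:\; \omega(u,y)\le C,\ (u,y)\in\{0,1\}^{k+2h}\Big\},$$
which $B$ solves after negating the objective. Its LP value is at most $(2h+1)C+h$, and equality forces $y=\chi^{[h]}$. If $a^\top u=\beta$ has a binary solution, this value is attained by a binary point. The program is then $k$-tight, and the tree has fewer than $2^{k+2}p(L)$ nodes.

Otherwise, reduction modulo $W$ shows that no binary point has weight $C$. The optimum is then at most $(2h+1)C-h-1$. For $Z\subseteq[2h]$ of size $h$ and $j\notin Z$, the point $(0,\chi^Z+\frac\beta We_j)$ has weight $C$ and value at least $(2h+1)C-h$. It is better than the optimum, so it lies in the LP of no leaf. As in Proposition 9, the points $(0,\chi^Z)$ lead to distinct leaves. The tree thus has at least $\binom{2h}h\ge2^{n-k}/n$ nodes, where $n=k+2h$.

Since $k\le n^{\varepsilon/2}$ and $L=n^{O(1)}$, the ratio of the two bounds exceeds $2^{n-2n^\varepsilon}$ for large $\ell$. The estimator would therefore distinguish the two cases. □

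### 4.5 Estimation with a Known Optimal Value

We finally show that Theorem 10(d) is best possible once randomization is allowed. Call a plain algorithm *memoryless* if $x^v$ and the branching variable are computed in polynomial time from $I$ and the path to $v$. An example is most-infeasible branching with fixed tie-breaking in the LP and in the variable choice.

Suppose that $z^*$ is known and that the search starts with $U=z^*$. For infeasible programs, this is the ordinary run. The following estimator is Knuth's [8] with a standard variance bound, and we claim no novelty for it. See [2, 14] for related analyses.

**Proposition 12.** *Let $B$ be plain and memoryless and start with $U=z^*$. Given $z^*$ and an integer $1\le t\le2^{n/2}$, the tree size can be estimated within a factor $3\cdot2^{n/2}/t$ in time $O^*(t)$, with probability at least $3/4$.*

*Proof.* The value $U$ never changes, so the children of any node can be computed in polynomial time. Let $F$ be the number of leaves, so that the tree has $2F-1$ nodes. Explore up to $2t$ nodes, and return the exact size if this exhausts the tree. Otherwise, $F>t$.

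Walk from the root to a leaf, choosing each child with probability $1/2$, and let $X=2^{\text{depth}}$. Then $\mathbb E X=F$ and $\mathbb E X^2\le2^nF$. Let $\bar X$ be the mean over $64t$ independent walks, and put $h=2^n/t$ and $c=2^{n/2}/t$. By Chebyshev's inequality, with probability at least $3/4$,
$$|\bar X-F|\le\tfrac14\sqrt{hF}.$$
Assume this event, and let $Y=\max\{\bar X,2^{n/2}\}$. From $F>t$ we get $\sqrt{hF}\le cF$ and $2^{n/2}\le cF$, so $Y\le\frac54cF$. If $F\ge h$, then $Y\ge\bar X\ge\frac34F$. If $F<h$, then $Y\ge2^{n/2}=h/c>F/c$. Hence $\lceil Y\rceil$ is within a factor $3c$ of $2F-1$. □

**Remarks** Theorems 7 and 10 extend to randomized estimators with success probability $3/4$. One replaces each estimate by the median of $O(n)$ runs and reads all assumptions and conclusions for bounded-error algorithms.

Under this form of (H3), we obtain both thresholds for every plain, fair and memoryless algorithm. They are $\delta=1-2\lambda$ for the ordinary run and $\delta=\frac12-\lambda$ for the run that starts from the optimal value. In the worst case, knowing the optimum thus gives a quadratic saving in estimation time and no more.

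## 5 Conclusion and Outlook

Tree size estimation remains hard in the presence of arbitrary polynomial-time cuts, heuristics and branching rules, as long as node selection is fair and split coefficients are polynomially bounded. Under (H1), the best polynomial-time error over all such algorithms is essentially the square root of the complexity of binary programming. Under (H3), running the solver and then guessing gives the optimal exponents for each such algorithm with variable branching. Without cuts and heuristics, $\mathcal P\ne\mathcal{NP}$ alone excludes the factor $2^{n/2-n^\varepsilon}$ for variable branching. These are worst-case statements, so they are consistent with the good accuracy that Hendel et al. observed on benchmark instances.

Several questions remain. We do not know whether $\mathcal P\ne\mathcal{NP}$ alone excludes a constant factor for every fair B&C algorithm. Pure depth-first search with arbitrary cuts is not covered by our results, and neither are restarts or reformulations that change the variables. Finally, the exact trade-off between time and accuracy is open for general splits.
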